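# Exact Convex Quadratic Programming in Õ(√n) Newton Steps per Arc of Any Fixed-Degree Trajectory in the Wide Neighborhood

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Kernel functions reduce the cost of one update of the barrier parameter, but they leave the number of updates unchanged. We bound this number for convex quadratic programming by the geometry of the central path. Suppose that a centered starting point is given and that $N$ rational arcs of degree at most $D$ lead from it to the optimal set inside the wide neighborhood $x_iz_i\ge\gamma x^Tz/n$. Knowing only $D$ and $\gamma$, our algorithm finds an exact optimal solution in $O(D^7N\sqrt n\log n\log(n/\gamma))$ Newton steps. Strict complementarity and nondegeneracy are not assumed. Guarantees of this type were known for linear optimization and straight segments. We also bound the number of steps by the lengths of $n$ parametric active-set paths. The results hold in real arithmetic with extraction of roots.

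**Key Words:** Convex quadratic programming, Interior point methods, Straight line complexity, Iteration bound.

**Contents**

1. Introduction
2. Preliminaries
3. The algorithm
4. Analysis of the algorithm
5. Iteration bound
6. Comparison with other methods
7. Examples
8. Conclusion

## 1. Introduction

The iteration bound of an interior point method (IPM) for convex quadratic programming (CQP) is usually a product of two factors. One counts the Newton steps that follow an update of the barrier parameter $\mu$. The other counts the updates. The classical short-step methods [10, 11] give the product $O(\sqrt n\log\frac n\varepsilon)$.

Kernel functions act on the first factor. In 2002, Peng et al. [15] obtained the bound $O(\sqrt n\log n\log\frac n\varepsilon)$ for large-update methods in linear optimization (LO). In 2004, Bai et al. [3] gave a common analysis for a wide class of kernels. In 2022, Boudjellal et al. [5] reached the same bound for CQP with a polynomial barrier term. They also observed [5, Remark 5.2] that this analysis gives the same bound in CQP as in LO for each kernel. We ask whether the two problem classes also agree with respect to the second factor.

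For LO, much is known about that factor. In 1996, Vavasis and Ye [17] replaced it by a quantity that depends only on the constraint matrix. In 2018, Allamigeon et al. [1] showed that exponentially many segments may be needed to follow the central path. In 2022, Allamigeon et al. [2] gave an exact method that needs $O(n^{3/2}N\log\frac n\gamma)$ iterations whenever $N$ segments suffice in the wide neighborhood. In 2026, Dadush et al. [8] reduced the running time per segment by a factor of essentially $n$. Initialization and bit complexity are treated in [7].

These methods use the fact that, along a long segment, each variable is nearly constant or nearly proportional to $\mu$. In CQP a variable can also behave like $\sqrt\mu$. Then no finite number of segments need suffice, even for $n=2$ (Example 7.1). This difficulty is familiar from local convergence theory [12], where higher-order arcs restore superlinear convergence [16]. Arcs have also been used as search curves [19]. Bounds for CQP that are independent of part of the data appear in [6, 9, 18], but they depend on the entries or the structure of the matrices. We know of no earlier instance-by-instance comparison with curved trajectories, either in CQP or in LO.

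In this paper we give an algorithm that extrapolates each variable by a power of $\mu$. Starting from a centered point, it has the following properties.

- It performs at most one outer iteration for each interval on which the central path is close to a vector of monomials, with exponents of a prescribed order (Theorem 5.2).
- If $N$ rational arcs of degree at most $D$ traverse the wide neighborhood, it needs $O(D^7N\sqrt n\log n\log\frac n\gamma)$ Newton steps to do at least as well (Theorem 6.2). The arcs may be chosen with full knowledge of the solution.
- It always stops with an exact solution, after $O(\sqrt n\log^2n)$ Newton steps per piece of $n$ parametric active-set paths. With the same parameters it retains the bound $O(\sqrt n\log n\log\frac n\varepsilon)$ of [5] (Theorem 6.3).

**Table 1:** Some iteration bounds.

| Reference | Class | Compared with | Iterations |
|---|---|---|---|
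| [5] | CQP | no trajectory | $O(\sqrt n\log n\log\frac n\varepsilon)$ |
| [2] | LO | $N$ segments | $O(n^{3/2}N\log\frac n\gamma)$ |
| Theorem 6.2 | CQP | $N$ arcs of degree $D$ | $O(D^7\sqrt n\,N\log n\log\frac n\gamma)$ |

The main step is to show that an extrapolation can lose its accuracy only near a short list of values of $\mu$. These values are read from the Newton polygon of one determinant and searched by bisection.

Several ingredients have earlier sources. The logarithmic view of the central path comes from [1]. Our list plays the role of the singular values in [2], and the aim of paying for one polynomial reduction of the gap per segment comes from [8]. The use of Newton polygons to locate changes of scale is classical [14]. Our centering procedure adapts the auxiliary path of [13].

Section 2 recalls the central path and defines our complexity measure. Section 3 states the algorithm and Section 4 analyzes it. The iteration bound is derived in Section 5 and applied in Section 6. Section 7 gives two examples, and Section 8 concludes.

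**Notation.** Products, quotients and powers of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. For $\mu>0$ and a vector $\sigma$, the vector $\mu^\sigma$ has components $\mu^{\sigma_i}$. For positive vectors, $u\asymp_Ku'$ means that $K^{-1}\le u_i/u_i'\le K$ for all $i$. An *operation* is an arithmetic operation, a comparison, or the extraction of a $k$-th root of a positive real number. We make no claim about bit lengths.

## 2. Preliminaries

We study the problem

$$\min\{f(x)=c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\},\tag{P}$$

where $Q$ is symmetric positive semidefinite and $A$ is $m\times n$, with $n\ge2$ and $m\ge0$.

### 2.1. Central path for CQP

Put

$$\mathcal L=\{(x,z):\ Ax=b,\ A^Ty+z-Qx=c\text{ for some }y\}.$$

This is an affine subspace of $\mathbb R^{2n}$ of dimension $n$. It is *monotone*, which means that $(x-x')^T(z-z')\ge0$ for any two of its points. A pair in $\mathcal L$ is *strictly feasible* if it is positive. It is *optimal* if it is nonnegative and $xz=0$.

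Define

$$\eta(x,z;\mu)=\|xz/\mu-e\|.$$

A strictly feasible pair is called *$\mu$-centered* if $\eta(x,z;\mu)\le\frac14$. We assume:

**(H)** A $\mu^0$-centered pair is given.

The start $x=z=e$, $\mu^0=1$ used in [5] is a special case. Remark 4.2 treats starts that are not centered. Under (H), for each $\mu>0$ there is a unique strictly feasible pair $(x(\mu),z(\mu))$ with $x(\mu)z(\mu)=\mu e$, and it depends continuously on $\mu$ [10, 11].

**Lemma 2.1.** *Any two positive pairs in a monotone affine set satisfy*

$$\max\Big\{\frac{x_i}{x_i'},\frac{z_i}{z_i'}\Big\}\le\frac{x^Tz+x'^Tz'}{x_i'z_i'}.\tag{2.1}$$

*In particular:*

*(i) If $(x,z)$ is strictly feasible and $xz\asymp_C\mu e$, then $(x,z)\asymp_{2nC^2}(x(\mu),z(\mu))$. For a $\mu$-centered pair the factor is at most $4n$.*

*(ii) If $\mu'\le\mu$, then $\frac{\mu'}{2n\mu}x(\mu)\le x(\mu')\le2n\,x(\mu)$.*

*Proof.* Monotonicity gives $x^Tz'+x'^Tz\le x^Tz+x'^Tz'$. Keeping a single term on the left proves (2.1). For (i), apply (2.1) in both directions; a centered pair has $C=4/3$. For (ii), inequality (2.1) gives $x(\mu')\le2nx(\mu)$ and $z(\mu')\le2nz(\mu)$. The second inequality is the stated lower bound. □

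### 2.2. Newton steps

The following standard facts hold in every monotone affine subspace of $\mathbb R^{2n}$ of dimension $n$. At a positive pair $(x,z)$, the Newton direction is the vector $(\Delta x,\Delta z)$ parallel to the subspace that satisfies

$$z\Delta x+x\Delta z=\mu e-xz.$$

It exists and is unique by monotonicity, and it costs $O(n^3)$ operations.

**Lemma 2.2.** *If $\eta(x,z;\mu)\le\frac12$, one full Newton step gives a $\mu$-centered pair. From a $\mu$-centered pair, a $\mu'$-centered pair is reached in $O(1+\sqrt n\,|\log(\mu'/\mu)|)$ Newton steps, for any $\mu'>0$.*

*Proof.* Put $v=\sqrt{xz/\mu}$, $d_x=v\Delta x/x$ and $d_z=v\Delta z/z$. Then $d_x+d_z=v^{-1}-v$ and $d_x^Td_z\ge0$. Hence

$$\|d_xd_z\|\le\tfrac12\|v^{-1}-v\|^2\le\frac{\eta^2}{2(1-\eta)}\le\frac14 .$$

After a step of length $\alpha\in[0,1]$, the products divided by $\mu$ equal $(1-\alpha)v^2+\alpha e+\alpha^2d_xd_z$, which is positive. This proves the first assertion.

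Now let $\theta=1/(5\sqrt n)$. If $\eta\le\frac14$ and $\mu$ changes by a factor between $(1+\theta)^{-1}$ and $1+\theta$, the new proximity is at most $(1+\theta)/4+\theta\sqrt n\le\frac12$. Alternating such changes with Newton steps proves the second assertion. □

We call this process *following the path from $\mu$ to $\mu'$*.

### 2.3. Monomial intervals

An *exponent vector of order $r$* is a vector $\sigma\in[0,1]^n$ such that $q\sigma$ is integral for some integer $1\le q\le r$.

**Definition 2.3.** An interval $I\subseteq(0,\infty)$ is *$(r,K)$-monomial* if there are a positive vector $a$ and an exponent vector $\sigma$ of order $r$ such that

$$x(\mu)\asymp_Ka\mu^\sigma\qquad\text{for all }\mu\in I.$$

For $0\le\mu_f\le\mu^0$, let $T_{r,K}(\mu_f)$ be the least number of such intervals that cover $\{\mu>0:\mu_f\le\mu\le\mu^0\}$.

By continuity, we may take these intervals to be closed in $(0,\infty)$.

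## 3. The algorithm

Fix an integer $r\ge1$ and a number $K\ge1$, and put

$$G=(4nK)^{6r^2}.$$

### 3.1. Predictions and their corners

Let $(x,z)$ be $\mu$-centered, and let $\sigma$ be an exponent vector with denominator $q\le r$. They define the *prediction*

$$\bar x(\lambda)=x\,(\lambda/\mu)^\sigma,\qquad\bar z(\lambda)=\lambda/\bar x(\lambda),\qquad u(\lambda)=(1,\bar x(\lambda),\bar z(\lambda)).\tag{3.1}$$

Thus $u_j(\lambda)=u_j(\mu)(\lambda/\mu)^{k_j/q}$ with integers $0\le k_j\le q$. The predicted pair need not belong to $\mathcal L$.

Let $U\subset\mathbb R^{2n+1}$ be the linear span of $\{1\}\times\mathcal L$. It has dimension $n+1$. Put

$$U_\lambda=\operatorname{diag}(u(\lambda))^{-1}U.$$

Choose a matrix $B$ whose columns form a basis of $U_\mu$. With $\xi(\lambda)=(\mu/\lambda)^{2/q}$, the columns of $B_\lambda=\operatorname{diag}(\xi(\lambda)^{k_j/2})B$ form a basis of $U_\lambda$. Define

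$$P(\xi)=\det\big(B^T\operatorname{diag}(\xi^{k_j})B\big)=\sum_{l=0}^{q(n+1)}\pi_l\,\xi^l.\tag{3.2}$$

The Cauchy–Binet formula shows that every $\pi_l$ is nonnegative.

We call $\lambda>0$ a *corner* if $\max_l\pi_l\,\xi(\lambda)^l$ is attained by at least two indices. The maximizing index is nondecreasing in $\xi$, so there are at most $r(n+1)$ corners.

The corners can be computed in $O(r^3n^3)$ operations. Substituting $\xi=1+t$ in (3.2) gives a matrix polynomial in $t$ of degree at most $q$ whose constant term $B^TB$ is invertible. Therefore $P(1+t)=\det(B^TB)\det(I-tC)$, where $C$ is a block companion matrix of order $q(n+1)$. One characteristic polynomial thus yields all the $\pi_l$. The values of $\xi$ at the corners are found among the numbers $(\pi_l/\pi_{l'})^{1/(l'-l)}$ with $l<l'$ and $\pi_l\pi_{l'}>0$.

### 3.2. Centering from a prediction

The procedure $\mathrm{Center}(\bar x,\lambda,L)$ takes a positive vector $\bar x$ and numbers $\lambda>0$ and $L\ge1$. It first rescales the variables by

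$$(x,z)\mapsto(x/\bar x,\ z\bar x/\lambda).$$

This preserves monotonicity and changes the target parameter to $1$. Let $\mathcal L_0$ be the image of $\mathcal L$, and put

$$\nu=(2^{16}n^3L^2)^{-1},\qquad\Lambda=\nu^{-2},\qquad R(x,z)=(x+\nu z,\ z+\nu x).$$

The procedure then performs four steps.

- **(C1)** Put $\mathcal L_2=R\mathcal L_0$. Find the shortest vector $d$ with $(e,e)+d\in\mathcal L_2$, and put $\mathcal L_1=\mathcal L_2-d$.
- **(C2)** Starting at $(e,e)$, follow the path of $\mathcal L_1$ from $1$ up to $\Lambda$.
- **(C3)** Add $d$. Report failure unless the resulting pair is positive and has proximity at most $\frac12$ at $\Lambda$. Take one Newton step and follow the path of $\mathcal L_2$ from $\Lambda$ down to $1$.
- **(C4)** Apply $R^{-1}$. Report failure unless the resulting pair is positive and has proximity at most $\frac12$ at $1$. Take one Newton step in $\mathcal L_0$, undo the scaling, and return the pair.

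The projection in (C1) is one linear system of order $O(n)$, and we count it as a Newton step.

### 3.3. The interior-point algorithm for CQP

Given a strictly feasible pair $(x,z)$ and an exponent vector $\sigma$, the *exit test* solves the least squares problem

$$\begin{aligned}\min\ &\sum_{\sigma_i=0}\Big(\frac{x_i^*}{x_i}-1\Big)^2+\sum_{\sigma_i=1}\Big(\frac{z_i^*}{z_i}-1\Big)^2\\ \text{s.t. }&(x^*,z^*)\in\mathcal L,\qquad x_i^*=0\ \text{ if }\sigma_i>0,\qquad z_i^*=0\ \text{ if }\sigma_i<1.\end{aligned}\tag{3.3}$$

The test succeeds if (3.3) is feasible and its minimizer is nonnegative. The constraints force $x^*z^*=0$, so a successful test gives an optimal pair.

> **Monomial prediction algorithm for CQP**
>
> **Input:** a $\mu^0$-centered pair $(x,z)$; parameters $r$ and $K$.
>
> Set $\mu=\mu^0$ and repeat the following *outer iteration*.
>
> 1. Set $x^{\rm old}=x$. Follow the path from $\mu$ to $\mu/G$ and set $\mu=\mu/G$.
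> 2. Choose an exponent vector $\sigma$ of order $r$ with $x^{\rm old}\asymp_{(4nK)^2}G^\sigma x$. If there is none, take $\sigma=0$. Form the prediction (3.1).
> 3. Put $\lambda_0=\mu$, and let $\lambda_1>\dots>\lambda_\ell$ be the corners below $\mu$.
> 4. Set $j=0$ and $j'=\ell+1$. While $j'-j>1$, put $k=\lfloor(j+j')/2\rfloor$ and call $\mathrm{Center}(\bar x(\lambda_k),\lambda_k,G^2)$. On success, set $j=k$ and replace $(x,z)$ by the returned pair. On failure, set $j'=k$.
> 5. Follow the path from $\lambda_j$ to $\lambda_j/G$ and set $\mu=\lambda_j/G$.
> 6. Apply the exit test, and stop if it succeeds.

The prediction formed in Step 2 stays fixed until the end of the outer iteration. The vector $\sigma$ is found by trying each denominator $q\le r$ and treating the coordinates separately.

## 4. Analysis of the algorithm

### 4.1. The centering procedure

**Lemma 4.1.** *The procedure $\mathrm{Center}(\bar x,\lambda,L)$ uses $O(\sqrt n\log(nL))$ Newton steps. It either returns a $\lambda$-centered pair or reports failure. It does not fail if $x(\lambda)\asymp_L\bar x$.*

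*Proof.* Let $(h,k)$ be parallel to $\mathcal L_0$. Since $h^Tk\ge0$ and $\|R\|\le2$,

$$(h+\nu k)^T(k+\nu h)\ge\nu\|(h,k)\|^2\ge\frac\nu4\|R(h,k)\|^2.\tag{4.1}$$

So $\mathcal L_1$ and $\mathcal L_2$ are monotone, and the first two assertions follow from Lemma 2.2.

Suppose that $x(\lambda)\asymp_L\bar x$. The scaled center $(\hat x,\hat z)\in\mathcal L_0$ satisfies $\hat x\hat z=e$ and has entries in $[1/L,L]$. Hence $R(\hat x,\hat z)\in\mathcal L_2$ has entries in $[1/L,2L]$, and its products $(1+\nu\hat z_i^2)(1+\nu\hat x_i^2)$ lie in $[1,2]$. In particular, $\|d\|\le3L\sqrt n$.

Put $\beta=1/(16\sqrt n)$. If every entry of a centered pair changes by a relative amount of at most $\beta$, the pair stays positive and its proximity is at most

$$\tfrac14+\tfrac54(2\beta+\beta^2)\sqrt n<\tfrac12 .$$

It suffices to verify this bound on the relative changes in (C3) and (C4).

Let $(x,z)$ be the pair at the end of (C2). By (4.1),

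$$\frac\nu4\|(x-e,z-e)\|^2\le(x-e)^T(z-e)\le\frac54n\Lambda+n\le\frac94n\Lambda .$$

Thus all entries are at most $4\sqrt{n\Lambda/\nu}$. As $x_iz_i\ge\frac34\Lambda$, all entries are at least $\frac3{16}\sqrt{\nu\Lambda/n}=48nL$. Adding $d$ changes each of them by a relative amount of at most $3L\sqrt n/(48nL)=\beta$.

Now let $(x,z)$ be the pair at the end of (C3). Comparing it with $R(\hat x,\hat z)$ by (2.1) shows that its entries are at most $8nL$. Since $x_iz_i\ge\frac34$, both $x_i/z_i$ and $z_i/x_i$ are at most $86n^2L^2$. We have

$$R^{-1}(x,z)=\frac{(x-\nu z,\ z-\nu x)}{1-\nu^2},$$

so the relative changes are at most $(86\nu n^2L^2+\nu^2)/(1-\nu^2)\le\beta$. □

**Remark 4.2.** Suppose that only a strictly feasible pair with $xz\asymp_C\mu^0e$ is known. By Lemmas 2.1 and 4.1, the call $\mathrm{Center}(x,\mu^0,2nC^2)$ supplies (H) in $O(\sqrt n\log(nC))$ Newton steps.

### 4.2. Behavior between two corners

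Fix a prediction. We first show that the scaled subspace hardly moves away from the corners, however large the change in $\lambda$ may be.

**Lemma 4.3.** *Let $0<\lambda'\le\lambda$, and suppose that $(\lambda'/G,\,G\lambda)$ contains no corner. Then every $w\in U_\lambda$ is within distance $2(4nK)^{-6}\|w\|$ of $U_{\lambda'}$.*

*Proof.* Put $\xi=\xi(\lambda)$, $\xi'=\xi(\lambda')$ and $\rho=G^{2/q}$. Then $\xi\le\xi'$ and $\rho\ge(4nK)^{12}$.

By hypothesis, a single index $l$ maximizes $\pi_lt^l$ for all $t\in[\xi/\rho,\rho\xi']$. Let $t\in[\xi,\xi']$. Comparing terms at $\rho t$ when $k>l$, and at $t/\rho$ when $k<l$, gives $\pi_kt^k\le\rho^{-|k-l|}\pi_lt^l$. Therefore

$$\pi_lt^l\le P(t)\le\frac{\rho+1}{\rho-1}\,\pi_lt^l .$$

The product of the cosines of the principal angles between $U_\lambda$ and $U_{\lambda'}$ equals

$$\frac{\det(B_\lambda^TB_{\lambda'})}{\sqrt{\det(B_\lambda^TB_\lambda)\det(B_{\lambda'}^TB_{\lambda'})}}=\frac{P(\sqrt{\xi\xi'})}{\sqrt{P(\xi)P(\xi')}}\ge\frac{\rho-1}{\rho+1}.$$

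Each cosine is at least this product. So the sine of the largest angle is at most $2\sqrt\rho/(\rho+1)\le2/\sqrt\rho$. □

Let $E(\lambda)$ be the least $L\ge1$ with $x(\lambda)\asymp_L\bar x(\lambda)$. The same factor relates $z(\lambda)$ to $\bar z(\lambda)$. Since $\sigma\in[0,1]^n$, Lemma 2.1(ii) gives

$$E(\lambda')\le2n\,\frac\lambda{\lambda'}\,E(\lambda)\qquad\text{for }\lambda'\le\lambda.\tag{4.2}$$

**Lemma 4.4.** *Let $(x,z)$ be $\lambda$-centered, and suppose that $E(\lambda)\le4nK^2$.*

*(i) If $0<\lambda'\le\lambda$ and $(\lambda'/G,G\lambda)$ contains no corner, then $E(\lambda')\le24n(4nK)^2$.*

*(ii) If $(0,G\lambda)$ contains no corner, then the exit test succeeds at $(x,z)$.*

*Proof.* Put $w=(1,x,z)/u(\lambda)\in U_\lambda$. By Lemma 2.1(i), its entries lie between $(4nK)^{-2}$ and $(4nK)^2$.

Under the hypothesis of (i), Lemma 4.3 gives $w'\in U_{\lambda'}$ with

$$\Big|\frac{w_j'}{w_j}-1\Big|\le\frac{2\sqrt{2n+1}}{(4nK)^2}\le\frac1{10\sqrt n}\qquad\text{for all }j.$$

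Divide the vector $u(\lambda')w'\in U$ by its first entry. The result is $(1,x',z')$, where $(x',z')\in\mathcal L$ and

$$x'=\Big(\frac{\lambda'}\lambda\Big)^{\sigma}x\,(e+h),\qquad z'=\Big(\frac{\lambda'}\lambda\Big)^{e-\sigma}z\,(e+h'),\qquad|h_i|,|h_i'|\le\frac1{4\sqrt n}.\tag{4.3}$$

This pair is strictly feasible and $x'z'\asymp_3\lambda'e$. Hence $x(\lambda')\asymp_{18n}x'$ by Lemma 2.1(i). Moreover, $x'$ is within a factor $\frac43(4nK)^2$ of $\bar x(\lambda')$. This proves (i).

Under the hypothesis of (ii), a pair (4.3) exists for every $\lambda'\in(0,\lambda]$. Let $\lambda'\to0$ along a sequence on which $h$ and $h'$ converge. The limit belongs to $\mathcal L$ and is feasible for (3.3), with objective value at most $\frac1{16}$. So every term in the objective of the minimizer is less than $1$. All entries of the minimizer that are not fixed at zero are therefore positive. □

## 5. Iteration bound

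**Lemma 5.1.** *Suppose that an outer iteration starts with its parameter in an $(r,K)$-monomial interval $I$. Then either the algorithm stops in this iteration, or the iteration ends with a parameter below every point of $I$.*

*Proof.* Let $\mu$ be the parameter after Step 1, so that the iteration starts at $G\mu\in I$. Let $\lambda=\lambda_j/G$ be the final parameter. Suppose that $\lambda\in I$. We must show that the exit test succeeds.

We have $[\lambda,G\mu]\subseteq I$. Let $a$ and $\sigma^I$ be as in Definition 2.3. By Lemma 2.1(i), the vectors used in Step 2 satisfy

$$x^{\rm old}\asymp_{4nK}a(G\mu)^{\sigma^I},\qquad x\asymp_{4nK}a\mu^{\sigma^I}.$$

Thus $\sigma^I$ is admissible in Step 2. Two admissible vectors differ in each coordinate by at most $4\log(4nK)/\log G=2/(3r^2)$. Distinct fractions with denominators at most $r$ differ by at least $1/r^2$. Hence $\sigma=\sigma^I$, and

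$$E(t)\le4nK^2\qquad\text{for all }t\in I.\tag{5.1}$$

Suppose that $j<\ell$. The bisection ended with $j'=j+1$, so Center failed at $\lambda_{j+1}$. There are three cases.

- If $\lambda_{j+1}\ge\lambda$, then $\lambda_{j+1}\in I$, and (5.1) gives $E(\lambda_{j+1})\le4nK^2$.
- If $\lambda/G<\lambda_{j+1}<\lambda$, then (4.2) and (5.1) give $E(\lambda_{j+1})\le8n^2K^2G$.
- If $\lambda_{j+1}\le\lambda/G$, put $\lambda'=G\lambda_{j+1}\le\lambda$. The interval $(\lambda'/G,G\lambda)=(\lambda_{j+1},\lambda_j)$ contains no corner. Lemma 4.4(i) and (4.2) give $E(\lambda_{j+1})\le48n^2(4nK)^2G$.

In every case $E(\lambda_{j+1})\le G^2$, which contradicts Lemma 4.1.

Therefore $j=\ell$, and $(0,G\lambda)=(0,\lambda_\ell)$ contains no corner. By (5.1) and Lemma 4.4(ii), the exit test succeeds. □

The proof does not require the successful calls of Center to form an initial part of the list of corners.

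**Theorem 5.2.** *Assume (H), let $0\le\mu_f\le\mu^0$, and suppose that $T_{r,K}(\mu_f)$ is finite. After at most $T_{r,K}(\mu_f)$ outer iterations, the algorithm has found either an optimal pair or a $\mu$-centered pair with $\mu<\mu_f$. In particular, for $\mu_f=0$ it has found an optimal pair. Each outer iteration uses*

$$O\big(r^2\sqrt n\,\log(nK)\log(rn)\big)$$

*Newton steps and $O(r^3n^3)$ further operations.*

*Proof.* Take a smallest cover by $(r,K)$-monomial intervals. By Lemma 5.1, no two outer iterations start in the same member of the cover. This proves the first assertion.

Steps 1 and 5 use $O(\sqrt n\log G)$ Newton steps by Lemma 2.2. Step 4 makes $O(\log(rn))$ calls of Center, each of which uses $O(\sqrt n\log G)$ Newton steps by Lemma 4.1. Finally, $\log G=O(r^2\log(nK))$, and the remaining work is dominated by the computation of the corners. □

## 6. Comparison with other methods

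### 6.1. Methods that follow rational arcs

Write $\bar\mu(x,z)=x^Tz/n$. For $0<\gamma\le1$, the wide neighborhood is

$$\mathcal N(\gamma)=\{(x,z)\text{ strictly feasible}:\ xz\ge\gamma\,\bar\mu(x,z)\,e\}.$$

An *arc of degree $D$* is a map $t\mapsto(X(t),Z(t))/Y(t)$ on an interval $J$, where $X_i$, $Z_i$ and $Y$ are real polynomials of degree at most $D$ and $Y>0$ on $J$. Segments, truncated Taylor series and arcs of ellipses are examples. The interval $J$ need not be closed, so an arc may tend to an optimal pair.

**Lemma 6.1.** *There is an absolute constant $C_0$ with the following property. The values of $\bar\mu$ on an arc of degree $D\ge1$ in $\mathcal N(\gamma)$ are covered by $O(D^2)$ intervals that are $(2D,K)$-monomial, where $K=(2^{D^2}n/\gamma)^{C_0}$.*

*Proof.* Put $W=X^TZ/n$, so that $\bar\mu=W/Y^2$ and $\gamma W\le X_iZ_i\le nW$ on $J$. We write $\approx$ for equality up to a factor $(n/\gamma)^{O(1)}(2D)^{O(D)}$.

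*Step 1: subdivision.* Let $\Sigma$ consist of $0$ and the real parts of the complex roots of $YW$. Cut $J$ at the points of $\Sigma$ and at the midpoints between consecutive ones. On each open part, the nearest point $t_0\in\Sigma$ is fixed, and $s=|t-t_0|$ is a positive affine function of $t$.

Every root $\zeta$ of $YW$ satisfies $|t-\zeta|\ge s$. The triangle inequality then gives

$$|t-\zeta|\asymp_2\max\{s,|t_0-\zeta|\}.$$

Cut again wherever $s=|t_0-\zeta|$. This produces $O(D^2)$ open parts and cut points. A cut point contributes one value of $\bar\mu$, which is trivially a monomial interval. On an open part, with $s_1<s<s_2$, we have

$$Y\asymp_{2^D}\beta_0s^{a_0},\qquad W\asymp_{4^D}\beta_1s^{a_1},\qquad\bar\mu\asymp_{16^D}\beta_2s^{a_1-2a_0}.\tag{6.1}$$

Here the $\beta_k$ are positive constants, and $0\le a_0\le D$ and $0\le a_1\le2D$ are integers.

If $a_1=2a_0$ or $s_2\le2s_1$, then $\bar\mu$ varies by a factor $2^{O(D)}$. By Lemma 2.1(ii), its range is a monomial interval with $\sigma=0$. Assume from now on that $a_1\ne2a_0$ and $s_2>2s_1$.

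*Step 2: each $X_i$ is close to a power of $s$.* For a polynomial $F(s)=\kappa\prod(s-\zeta)$, put

$$M_F(s)=|\kappa|\prod\max\{s,|\zeta|\}.$$

Then $|F|\le2^{\deg F}M_F$, and $M_F$ is multiplicative in $F$.

Regard $X_i$ and $Z_i$ as polynomials in $s$, and take $F=X_iZ_i$. By (6.1), $F\approx\beta_1s^{a_1}$. Every $s\in(s_1,s_2)$ belongs to an interval $[s',2s']\subset(s_1,s_2)$. Since $F$ has at most $2D$ roots, this interval contains a point $s''$ at distance at least $s'/(8D)$ from all of them. For each root $\zeta$ we then have

$$|s''-\zeta|\ge\frac{\max\{s'',|\zeta|\}}{32D},$$

as one sees by treating $|\zeta|\le4s'$ and $|\zeta|>4s'$ separately. Hence $M_F(s)\le4^DM_F(s'')\le(64D)^{2D}F(s'')$, and so

$$M_{X_i}M_{Z_i}=M_F\approx F\approx\beta_1s^{a_1}.\tag{6.2}$$

Since $0<X_i\le2^DM_{X_i}$ and $0<Z_i\le2^DM_{Z_i}$, it follows that $X_i\approx M_{X_i}$.

As functions of $\log s$, both $\phi=\log M_{X_i}$ and $\chi=\log M_{Z_i}$ are convex and piecewise affine, with integer slopes in $[0,D]$. By (6.2), the convex function $H=\phi+\chi-a_1\log s$ has oscillation at most

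$$\omega=O\big(\log(n/\gamma)+D\log(2D)\big).$$

Its total variation is therefore at most $2\omega$.

Among the points where $\phi$ and $\chi$ are differentiable, choose one at which $|H'|$ is least. Let $b_i$ and $H_0'$ be the slopes of $\phi$ and $H$ there. Since $\phi'$ and $\chi'$ are nondecreasing,

$$|\phi'-b_i|\le|H'-H_0'|\le2|H'|$$

almost everywhere. Thus $\phi-b_i\log s$ has total variation at most $4\omega$. We conclude that $X_i\approx\kappa_is^{b_i}$ for some $\kappa_i>0$.

*Step 3: return to the central path.* Put $\sigma_i=(b_i-a_0)/(a_1-2a_0)$. These numbers have a common denominator of at most $2D$, and $|\sigma_i|\le D$. On $\mathcal N(\gamma)$ we have $xz\asymp_{n/\gamma}\bar\mu e$. Combining Step 2, (6.1) and Lemma 2.1(i), we obtain a positive vector $a$ such that

$$x(\mu)\asymp_{K'}a\mu^\sigma,\qquad K'=(2^{D^2}n/\gamma)^{O(1)},$$

on the range of $\bar\mu$ over this part.

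It remains to bring $\sigma$ into $[0,1]^n$. If $\sigma_i<0$, the upper bound in Lemma 2.1(ii) shows that $\mu^{\sigma_i}$ varies on this range by a factor of at most $2nK'^2$. We may then replace $\sigma_i$ by $0$ and adjust $a_i$. If $\sigma_i>1$, the lower bound gives the same conclusion for $\mu^{\sigma_i-1}$, and we replace $\sigma_i$ by $1$. The approximation factor becomes at most $2nK'^3$. □

**Theorem 6.2.** *Assume (H), and let $D\ge1$, $0<\gamma\le1$ and $0\le\mu_f\le\mu^0$. Suppose that $\mathcal N(\gamma)$ contains $N$ arcs of degree $D$ on whose union $\bar\mu$ takes every positive value in $[\mu_f,\mu^0]$. Run the algorithm with $r=2D$ and $K=(2^{D^2}n/\gamma)^{C_0}$. After*

$$O\Big(D^7N\sqrt n\,\log n\,\log\frac n\gamma\Big)$$

*Newton steps and $O(D^5Nn^3)$ further operations, it has found either an optimal pair or a $\mu$-centered pair with $\mu<\mu_f$. If $\mu_f=0$, it has found an optimal pair.*

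*Proof.* Lemma 6.1 gives $T_{r,K}(\mu_f)=O(D^2N)$. Moreover, $\log(nK)=O(D^2\log(n/\gamma))$ and $\log(rn)=O(D\log n)$. Apply Theorem 5.2. □

The proofs up to this point use only the dimension and monotonicity of $\mathcal L$ and the existence of a continuous central path. Theorems 5.2 and 6.2 therefore also hold for monotone linear complementarity problems with a centered start.

### 6.2. Parametric active-set methods

Let $f^*$ be the optimal value of (P). For each $i$, define

$$\varphi_i(t)=\min\{f(x)-f^*:\ Ax=b,\ x\ge0,\ x_i\ge t\}$$

for those $t\ge0$ for which the constraints are feasible. Let $S_i$ be the least number of intervals into which this domain can be divided so that $\varphi_i$ is a polynomial of degree at most two on each. A parametric active-set method [4] that traces the minimizers of $f(x)-\vartheta x_i$ for $\vartheta\ge0$ needs at least $S_i-1$ segments.

**Theorem 6.3.** *Assume (H), and take $r=2$ and $K=8n$. Then the algorithm stops with an optimal pair after*

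$$O\Big(\sqrt n\,\log^2n\ \sum_{i=1}^nS_i\Big)$$

*Newton steps. One always has $S_i\le2^n+1$. If $\mu^0=1$ and $0<\varepsilon\le1$, the algorithm also stops or reaches $n\mu\le\varepsilon$ within $O(\sqrt n\log n\log\frac n\varepsilon)$ Newton steps.*

*Proof.* For every feasible $x$, convexity gives

$$f(x)\ge f(x(\mu))+z(\mu)^Tx-n\mu.\tag{6.3}$$

Hence the feasible level sets are compact, and $f(x(\mu))\le f^*+n\mu$. The function $\varphi_i$ is convex and nondecreasing, with $\varphi_i(0)=0$.

We first bound $S_i$. If $\varphi_i(t)>0$, a minimizer has $x_i=t$. Together with some multipliers, it satisfies

$$Ax=b,\quad x_i=t,\quad Qx+c=A^Ty+z+\vartheta e_i,\quad x,z\ge0,\quad\vartheta\ge0,\quad xz=0,$$

where $e_i$ is the $i$-th unit vector. Fix, for each $k$, which of $x_k$ and $z_k$ is required to vanish. The resulting system is linear, so the admissible values of $t$ form a closed interval. Interpolating linearly between solutions shows that $\varphi_i$ is a polynomial of degree at most two on this interval. These $2^n$ intervals and the zero set of $\varphi_i$ cover the domain, so $S_i\le2^n+1$.

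Next put $h_i(g)=\max\{t:\varphi_i(t)\le g\}$ for $g\ge0$. This function is nonnegative, nondecreasing and concave. If $x$ is feasible and $f(x)\le f^*+n\mu$, then (6.3) gives $z(\mu)^Tx\le2n\mu$. Therefore

$$x_i(\mu)\le h_i(n\mu)\le2n\,x_i(\mu).\tag{6.4}$$

Consider a piece on which $\varphi_i$ is not identically zero. Write it as

$$\varphi_i(t_0+s)=g_0+a_1s+a_2s^2,\qquad a_1,a_2\ge0,$$

where $t_0$ is the left endpoint. Let $g>0$ be in the range of this piece, so that $h_i(g)=t_0+s$.

If $g\le2g_0$, concavity gives $h_i(g)\asymp_2h_i(g_0)$. If $g\ge2g_0$, then $g/2\le a_1s+a_2s^2\le g$. Reading division by zero as $+\infty$, we obtain

$$h_i(g)\asymp_4\max\Big\{t_0,\ \min\Big\{\frac g{a_1},\sqrt{\frac g{a_2}}\Big\}\Big\}.$$

The right side has at most three monomial pieces, with exponents in $\{0,\frac12,1\}$. Beyond the range of the last piece of $\varphi_i$, the function $h_i$ is constant.

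Thus $h_i$ is within a factor $4$ of a piecewise monomial function with at most $4S_i$ breakpoints. Merging the breakpoints of all coordinates and using (6.4) gives

$$T_{2,8n}(0)\le1+4\sum_iS_i .$$

Theorem 5.2 now proves the first bound.

Finally, each outer iteration uses $O(\sqrt n\log^2n)$ Newton steps and divides $\mu$ by at least $G^2$, where $\log G=\Theta(\log n)$. This proves the last assertion. □

## 7. Examples

The first example shows why the theory for LO cannot be carried over with straight steps.

**Example 7.1.** Minimize $\frac12x_1^2+x_2$ over $x\ge0$. Here $z=(x_1,1)$ and $x(\mu)=(\sqrt\mu,\mu)$. Thus $T_{2,1}(0)=1$, and our algorithm with $r=2$ stops after one outer iteration.

On $\mathcal N(\gamma)$, both $x_1^2$ and $x_2$ lie in $[\gamma\bar\mu,2\bar\mu]$. Consider a segment in $\mathcal N(\gamma)$ whose endpoints $x$ and $x'$ have gaps $\mu>\mu'$, and put $t=\sqrt{\mu'/\mu}$. At the point $\tilde x=tx+(1-t)x'$ we have

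$$\tilde x_1^2\le8t^2\mu,\qquad\tilde x_2\ge t\gamma\mu .$$

Since $\tilde x_1^2\ge\gamma\tilde x_2/2$, it follows that $\mu'\ge\gamma^4\mu/256$. For fixed $\gamma$, every method whose straight steps stay in $\mathcal N(\gamma)$ therefore needs $\Omega(\log\frac1\varepsilon)$ steps to reach gap $\varepsilon$ from $\mu^0=1$.

This applies to the generic algorithm of [5] with its default step size. Its barrier function stays bounded along the steps, so they lie in some $\mathcal N(\gamma)$ with $\gamma$ independent of $\varepsilon$.

The second example shows that arcs do not remove the exponential worst case of path following.

**Example 7.2.** For each $k$, the paper [1] constructs linear programs with $n=5k-1$ variables that depend on a parameter $t$. As $t\to\infty$, the maps $s\mapsto\log_tx(t^s)$ converge uniformly on $[0,2]$ to a continuous piecewise affine map with at least $2^{k-1}$ maximal affine pieces.

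Fix $r$ and $K$. Suppose that, for arbitrarily large $t$, fewer than $2^{k-1}$ intervals that are $(r,K)$-monomial cover $[1,t^2]$. Pass to a subsequence on which the number of intervals and their exponent vectors are constant, and the logarithms to base $t$ of their endpoints converge. Since $\log_tK\to0$, the limit map is affine on each of fewer than $2^{k-1}$ intervals covering $[0,2]$. This is impossible.

Lemma 6.1 now shows that, for $t$ large enough in terms of $k$, $D$ and $\gamma$, reducing the gap from $t^2$ to $1$ inside $\mathcal N(\gamma)$ takes $\Omega(2^k/D^2)$ arcs of degree $D$. The lower bound of [1] thus extends from segments to higher-order and arc-search methods that stay in the wide neighborhood.

## 8. Conclusion

We have extended the instance-by-instance complexity theory of interior point methods from LO to CQP, and from segments to rational arcs. From a centered start, the algorithm finds an exact solution without strict complementarity or nondegeneracy. For fixed degree, its number of Newton steps is within a factor $O(\sqrt n\log n\log\frac n\gamma)$ of the number of arcs of any trajectory through $\mathcal N(\gamma)$.

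The bound is not polynomial on all instances, as Example 7.2 shows. The algorithm moves between centers through auxiliary problems, so its own intermediate iterates need not be feasible for (P). Control of bit lengths and a reduction of the factor $\sqrt n$ are not addressed here.
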